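\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Risk}{\mathbf R}
\newcommand{\Loss}{\mathcal L}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\hat\theta}
\newcommand{\bs}{\beta^\star}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Margin maximization hurts robust generalization\\ in every geometry, even on noiseless data}
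\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poor robust generalization is often attributed to a mismatch between the implicit bias of the optimizer and the geometry of the attack. This suggests that a better norm would remove robust overfitting on noiseless data. We prove that no norm does, and more generally no convex bias chosen independently of the data. For Gaussian features labeled by a random $s$-sparse halfspace and $s\log(ed/s)\ll n\ll d^{3/2}/\sqrt s$, every max-margin classifier asymptotically puts at least two thirds of its $\ell_1$-mass on irrelevant features. Its risk under label-preserving $\ell_\infty$-attacks of radius $\epsilon$ is at least $\erf(\epsilon\sqrt{2s})-o(1)$. The max-$\ell_1$-margin classifier attains both bounds. For fixed sparsity, margin maximization therefore needs order $d^{3/2}$ samples to become robust, whereas $n\gg\log d$ suffices with regularization. We also locate the training loss below which overfitting is unavoidable.
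\end{abstract}

\section{Introduction}

A large margin is the classical certificate of robustness: when all training points are far from the decision boundary, small perturbations cannot change their predicted labels. Margins also describe what common optimizers do. On separable data, gradient descent on the logistic loss approaches the max-$\ell_2$-margin classifier \cite{Soudry}. Steepest descent, boosting, mirror descent, Adam and adversarial training maximize the margin in other geometries \cite{Gunasekar,Telgarsky,Sun,Adam,Li,Tsilivis}.

Nevertheless, long training often increases the robust test error, an effect known as \emph{robust overfitting} \cite{Rice}. Label noise is one cause \cite{Sanyal}, but Donhauser et al.\ \cite{Donhauser} found that it is not the only one. For noiseless Gaussian data with a sparse ground truth, they derived asymptotic formulas for the robust risk. Evaluated numerically, these show that the robust max-$\ell_2$-margin classifier is worse than its ridge-regularized counterpart. They conjectured that the interpolator loses sparsity because it attends to the minimum margin instead of the average margin.

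Their finding admits two readings. Either the Euclidean bias is the wrong one for sparse signals and $\ell_\infty$-attacks, or margin maximization itself is at fault. Later work lends support to the first reading. Matching the norm to the attack can improve robustness considerably \cite{Tsilivis,Vilucchio}, and the max-$\ell_1$-margin classifier has vanishing standard risk even when $d\gg n$ \cite{Chinot,Stojanovic}. One might therefore hope that some geometry makes noiseless interpolation harmless.

We show that there is no such geometry, by computing the smallest asymptotic robust risk over \emph{all} convex inductive biases. For Gaussian features, our results read as follows.
\begin{itemize}
\item \textbf{An exact barrier.} Every max-margin classifier spends at least two thirds of its $\ell_1$-mass outside the support of the ground truth. The best achievable robust risk is $\erf(\epsilon\sqrt{2s})+o(1)$, although the ground truth has robust risk zero.
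\item \textbf{An exponential gap in sample size.} The barrier persists until $n\asymp d^{3/2}/\sqrt s$. Beyond this point every separating hyperplane becomes robust. For fixed $s$, the best convex bias thus needs as many samples as the worst interpolator, up to a constant factor, while a regularized estimator only needs $n\gg\log d$.
\item \textbf{A critical training loss.} The barrier does not require convergence. For any norm penalty, with or without adversarial training, it applies once the logistic training loss is well below $(s/n)^{1/3}$. This level is sharp up to a logarithmic factor.
\end{itemize}
We prove these statements for a family of distributions that also models the removal of hard examples.

Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:mm} presents the barrier for max-margin classifiers, and Section~\ref{sec:log} treats regularized logistic regression and interpolators that escape the barrier. All proofs are in the appendix.

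\section{Risk minimization framework}\label{sec:setting}

\subsection{Problem setting}

The ground truth $\ts$ is drawn uniformly from
\[
\Theta=\{\theta\in\{0,\pm s^{-1/2}\}^d:\|\theta\|_2=1\},
\]
and $S$ denotes its support. Given $\ts$, we observe $n$ i.i.d.\ pairs $(x_i,y_i)$ with
\[
x_i=y_i\xi_i\ts+z_i,\qquad z_i\sim\mathcal N(0,I_d-\ts\theta^{\star\top}),
\]
where $y_i$ is a uniform sign, $\xi_i>0$, and $y_i,\xi_i,z_i$ are independent. The labels $y_i=\sgn\ip{\ts}{x_i}$ are noiseless, and $\xi_i$ is the distance of $x_i$ to the true decision boundary. We assume that $\xi_i$ has a finite second moment and a fixed continuous distribution function $F$ with
\begin{equation}\label{eq:F}
F(t)=(c_F+o(1))\,t^\alpha\quad\text{as }t\downarrow0,\qquad c_F,\alpha>0.
\end{equation}
Isotropic Gaussian features correspond to $F(t)=\erf(t/\sqrt2)$ and $\alpha=1$. With $s=1$, this is the classification model of \cite{Donhauser}, up to the position and sign of the relevant feature. Larger values of $\alpha$ arise when samples near the boundary are thinned out.

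We let $n,d\to\infty$, allow $s$ to vary with them, and write $A\ll B$ for $A/B\to0$. Unless stated otherwise,
\begin{equation}\label{eq:regime}
s\log(ed/s)\ll n\ll n^\star:=d\,(d/s)^{\alpha/2}.
\end{equation}
For fixed $s$, this contains the proportional regime $d/n\to\gamma$ for every $\gamma\in(0,\infty)$. \emph{With high probability} (w.h.p.) means with probability tending to one over $\ts$ and the data.

\subsection{Standard and robust risk}

As in \cite{Raghunathan,Donhauser}, we evaluate robustness against \emph{consistent} perturbations, which leave the true label unchanged:
\[
\Risk_\epsilon(\theta)=\PP_{(x,y)}\Big(\min_{\delta\in\mathcal U(\epsilon)}y\ip{\theta}{x+\delta}\le0\Big),\qquad
\mathcal U(\epsilon)=\{\delta:\|\delta\|_\infty\le\epsilon,\ \ip{\delta}{\ts}=0\}.
\]
The standard risk is $\Risk_0$, and $\Risk_\epsilon(\ts)=0$ for every $\epsilon$. We define the \emph{spurious mass} of $\theta\neq0$ as
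\[
\beta(\theta)=\frac{\|\theta_{S^c}\|_1}{\sqrt s\,\|\theta\|_2}.
\]
Since $\|\theta_S\|_1\le\sqrt s\|\theta\|_2$, at least a fraction $\beta/(1+\beta)$ of $\|\theta\|_1$ lies on irrelevant features. A classifier with small standard risk has robust risk close to $F(\beta\epsilon\sqrt s)$; see Appendix~\ref{app:risk}.

\section{Max-margin interpolation with an arbitrary convex bias}\label{sec:mm}

\subsection{Interpolating estimators}

\begin{definition}
A \emph{convex bias} is a Borel function $\Omega:\R^d\to[0,\infty]$ with convex sublevel sets such that $\Omega(t\theta)<\Omega(\theta)$ whenever $0<t<1$, $\theta\ne0$ and $\Omega(\theta)<\infty$.
\end{definition}

Every norm qualifies, as does every nonnegative convex function on $\R^d$ that vanishes exactly at the origin. We require no symmetry, separability, smoothness or homogeneity. The bias may be tuned to $n,d,s,F$ and $\epsilon$, but it may not depend on $\ts$ or the data. Writing $v_i(\theta)=y_i\ip{\theta}{x_i}$ for the margins, we study
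\begin{equation}\label{eq:mm}
\hth\in\argmin_\theta\ \Omega(\theta)\quad\text{subject to}\quad v_i(\theta)\ge1\text{ for all }i.
\end{equation}
A \emph{solution} of \eqref{eq:mm} is a minimizer with $\Omega(\hth)<\infty$.

This class includes robust max-margin classifiers. Let $N$ be a norm, let $\Delta=-\Delta$ be a nonempty deterministic compact set of training perturbations, and put $\|\theta\|_\Delta=\max_{\delta\in\Delta}\ip{\theta}{\delta}$. The robust max-margin classifier minimizes $N(\theta)$ subject to $v_i(\theta)-\|\theta\|_\Delta\ge1$ for all $i$. The rescaling $\theta\mapsto\theta/(1+\|\theta\|_\Delta)$ turns this problem into \eqref{eq:mm} with
\begin{equation}\label{eq:OND}
\Omega_{N,\Delta}(\theta)=\frac{N(\theta)}{1-\|\theta\|_\Delta}\ \text{ if }\|\theta\|_\Delta<1,\qquad \Omega_{N,\Delta}(\theta)=\infty\ \text{ otherwise.}
\end{equation}
This is a convex bias, since it increases along rays and its sublevel sets are $\{N(\theta)+\rho\|\theta\|_\Delta\le\rho\}$. Training with the consistent set $\mathcal U(\epsilon)$ is not covered, because that set reveals $\pm\ts$ to the learner.

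\subsection{Robust overfitting in every geometry}

Our main theorem identifies the best that \eqref{eq:mm} can achieve. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:F} and \eqref{eq:regime}, let $\bs=2/\alpha$, and fix $\kappa>0$.
\begin{enumerate}
\item[(a)] For every sequence of convex biases, w.h.p.\ every solution of \eqref{eq:mm} satisfies
\begin{equation}\label{eq:barrier}
\beta(\hth)\ge\bs-\kappa\qquad\text{and}\qquad \Risk_\epsilon(\hth)\ge F(\bs\epsilon\sqrt s)-\kappa\quad\text{for all }\epsilon\ge0.
\end{equation}
\item[(b)] For $\Omega=\|\cdot\|_1$, w.h.p.\ every solution satisfies
\[
\beta(\hth)\le\bs+\kappa\qquad\text{and}\qquad \Risk_\epsilon(\hth)\le F(\bs\epsilon\sqrt s)+\kappa\quad\text{for all }\epsilon\ge0.
\]
\end{enumerate}
\end{theorem}

Thus, asymptotically, at least a fraction $2/(2+\alpha)$ of the $\ell_1$-mass is spurious. For Gaussian features this fraction is $2/3$, and the optimal robust risk is $\erf(\epsilon\sqrt{2s})$. At the radius $\epsilon=0.1$ used in the experiments of \cite{Donhauser}, the limit is about $16\%$ for $s=1$ and $95\%$ for $s=100$. The effect need not show in the standard risk, which vanishes in part (b).

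The optimal risk does not decrease with $n$ anywhere in the range \eqref{eq:regime}. The upper end of this range is sharp.

\begin{corollary}\label{cor:sample}
Fix $s$, $\epsilon>0$ and a target $0<r<F(\bs\epsilon\sqrt s)$. Let $n_\Omega$ be the smallest integer such that, for all $n\ge n_\Omega$, problem \eqref{eq:mm} has a solution with $\Risk_\epsilon(\hth)\le r$ with probability at least $1/2$. Then, as $d\to\infty$,
\[
\inf_{\Omega\ \mathrm{convex\ bias}}n_\Omega\asymp d^{1+\alpha/2}.
\]
Moreover, there is a constant $C$ such that for $n\ge Cd^{1+\alpha/2}$, w.h.p.\ every $\theta$ that separates the data has $\Risk_\epsilon(\theta)\le r$.
\end{corollary}

Thinning out hard examples therefore has two effects. A larger $\alpha$ lowers the spurious mass, but the remaining mass persists up to a higher power of $d$.

\subsection{Intuitive explanation and discussion}

Write $\theta=a\ts+u$ with $u\perp\ts$. The signal $a\ts$ leaves about $na^{-\alpha}$ samples with margin below one, and $u$ has to lift them. The $\ell_1$-mass needed for this is proportional to the square root of their number, up to a slowly varying factor. Hence $b=\|u\|_1/\sqrt s$ scales like $a^{-\alpha/2}$. The $\ell_1$-bias minimizes $a+b$, which gives $b/a=2/\alpha$. The correction is spread over many coordinates, so it is small in $\ell_2$ and barely affects the standard risk.

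The main difficulty is to show that no other bias can discourage this correction. A bias does not know $\ts$. A sublevel set that contains a good solution for a typical ground truth must therefore contain good solutions for many other ground truths. By convexity, it also contains their averages. But an average of many wrong ground truths, selected to correlate with the hard samples, is exactly a correction of the kind described above.

Now replace a fraction $t$ of a solution with spurious mass $\beta$ by such an average. The weaker signal raises the required correction from $\beta$ to $\beta(1-t)^{-\alpha/2}\approx\beta+t\alpha\beta/2$. The available correction rises from $\beta$ to $\beta+t$. If $\beta<2/\alpha$, the exchange increases the margin without leaving the sublevel set, which contradicts optimality. The proof carries out this exchange at the level of Gaussian widths, where solutions belonging to different ground truths can be compared.

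\section{Near-interpolation in robust logistic regression}\label{sec:log}

\subsection{Regularized estimator}

Max-margin solutions are limits that training never reaches exactly. We now ask how early the barrier takes effect. With $N$ and $\Delta$ as above and $\ell(t)=\log(1+e^{-t})$, consider
\begin{equation}\label{eq:path}
\hth_\lambda\in\argmin_\theta\ \Loss(\theta)+\lambda N(\theta)^2,\qquad
\Loss(\theta)=\frac1n\sum_{i=1}^n\ell\big(v_i(\theta)-\|\theta\|_\Delta\big).
\end{equation}
The choice $\Delta=\{0\}$ gives standard logistic regression. The choice $N=\|\cdot\|_2$ with an $\ell_\infty$-ball $\Delta$ gives the estimator that \cite{Donhauser} trains with inconsistent perturbations.

\subsection{Robust overfitting at a positive training loss}

\begin{theorem}\label{thm:loss}
Assume \eqref{eq:F}, and let $\Lambda>0$ be a deterministic sequence.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:regime} holds and $\Lambda\ll\big(s\log(n^\star/n)/n\big)^{\alpha/(2+\alpha)}$. Fix $\kappa>0$ and any sequences $N$ and $\Delta$. Then w.h.p., simultaneously for all $\lambda>0$, every $\hth_\lambda$ with $\Loss(\hth_\lambda)\le\Lambda$ satisfies \eqref{eq:barrier}.
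\item[(b)] Suppose that $\Delta=\{0\}$ and $(s\log d/n)^{\alpha/(2+\alpha)}\ll\Lambda\ll1$, with no upper bound on $n$. Let $\hth$ minimize $\|\theta\|_1$ subject to $\Loss(\theta)\le\Lambda$. Then $\beta(\hth)\to0$ in probability, and $\Risk_\epsilon(\hth)\to0$ in probability whenever $\epsilon\sqrt s=O(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:log}. By Lagrangian duality, the estimator in (b) lies on the path \eqref{eq:path} for $N=\|\cdot\|_1$. A suitable $\Lambda$ exists as soon as $n\gg s\log d$, which gives the exponential gap to Corollary~\ref{cor:sample}.

The two thresholds have the same order whenever $n\le n^\star d^{-c}$ for a constant $c>0$. For Gaussian features, the critical training loss is then $(s\log d/n)^{1/3}$. Above it, the $\ell_1$-path contains robust classifiers, and below it no norm penalty yields one. Since (a) is uniform in $\lambda$, it also covers data-driven tuning. A large set $\Delta$ can keep the training loss above this level for all $\lambda$; in that case it prevents interpolation, and (a) makes no claim.

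\subsection{Benefits of interpolating without maximizing the minimum margin}

The barrier is not caused by fitting the labels. Consider the linear program of Plan and Vershynin \cite{PV}, which in our notation reads
\begin{equation}\label{eq:avg}
\hth\in\argmax_\theta\ \frac1n\sum_{i=1}^nv_i(\theta)\quad\text{subject to}\quad\|\theta\|_1\le\sqrt s,\quad v_i(\theta)\ge0\text{ for all }i.
\end{equation}

\begin{proposition}\label{prop:escape}
Assume \eqref{eq:F}, \eqref{eq:regime}, $n\gg s\log d$ and $\epsilon\sqrt s=O(1)$. Let $\hth$ be a solution of \eqref{eq:avg}, or a sparsest vector with $v_i(\hth)\ge1$ for all $i$. Then $\beta(\hth)\to0$ and $\Risk_\epsilon(\hth)\to0$ in probability.
\end{proposition}

Replacing the average in \eqref{eq:avg} by the minimum gives the max-$\ell_1$-margin classifier, and raises the spurious mass from $0$ to $2/\alpha$. This makes precise the contrast between the two margins that was proposed in \cite{Donhauser}. The sparsest interpolator shows that convexity cannot be dropped from Theorem~\ref{thm:main}.

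\section{Related work}

\paragraph{Explanations of robust overfitting}
Several works show that fitting noisy labels harms robustness \cite{Sanyal,Hao,Peng}. Others establish non-robustness of specific networks and training procedures on structured data \cite{Frei,LiLi}. Schmidt et al.\ \cite{Schmidt} construct problems on which every learner needs more data for robust than for standard accuracy. In our setting, robust learning is statistically and computationally easy, and the failure is due to the learning principle.

\paragraph{Geometry of regularization}
Tsilivis et al.\ \cite{Tsilivis} and Vilucchio et al.\ \cite{Vilucchio} compare norms for adversarial training through generalization bounds and proportional asymptotics. They identify settings in which the dual of the attack norm is preferable. Theorem~\ref{thm:main} shows that, for interpolation in our model, this choice is optimal among all convex biases and still inconsistent. Celentano and Montanari \cite{CM} prove a barrier for symmetric convex penalties in linear regression, which concerns the squared estimation error in the proportional regime.

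\paragraph{Max-$\ell_1$-margin classifiers}
The closest technical work is by Chinot et al.\ \cite{Chinot} and Stojanovic et al.\ \cite{Stojanovic}. They show that the standard risk of this classifier on noiseless Gaussian data is of order $(\|\ts\|_1^2/n)^{1/3}$ up to logarithms, and \cite{Stojanovic} attributes the slow rate to samples near the boundary. For $\alpha=1$, the scale $k$ in Appendix~\ref{app:tools} is the one found in \cite{Stojanovic}. Our auxiliary estimates and the proof of Theorem~\ref{thm:main}(b) adapt their use of Gaussian comparison. The new step is the exchange between ground truths, which yields the lower bound for all biases. The role of the convex hull of the sparse vectors is familiar from atomic norms \cite{Atomic}, and drawbacks of the minimum margin were observed empirically for boosting in \cite{Reyzin}.

\section{Conclusion and future work}

For sparse linear classification under $\ell_\infty$-attacks, robust overfitting on noiseless data is a property of margin maximization itself. The choice of geometry can reduce the damage to an explicit optimal level, but cannot remove it before every interpolator becomes robust. Keeping the training loss above a critical level avoids the effect, and so does replacing the minimum margin by the average margin.

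\paragraph{Future work}
Our results are asymptotic, and the error terms in the proofs can decay as slowly as a power of $1/\log(n^\star/n)$. We also use Gaussianity of the features orthogonal to $\ts$. Finite-sample bounds, other feature distributions and biases that adapt to the data are natural next questions. The theorems concern linear classifiers. A nonlinear model may be able to lift hard samples locally, and it is open which networks do so.

\appendix

\section{Expressions for the robust risk}\label{app:risk}

Throughout the appendix, we decompose the vector under consideration as $\theta=a\ts+u$ with $u\perp\ts$. Then $u_{S^c}=\theta_{S^c}$ and $\|\theta_S\|_1\ge\sqrt s|a|$. We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard normal variable independent of everything else.

\begin{lemma}\label{lem:risk}
For every unit vector $\theta$ and every $\epsilon\ge0$,
\[
\PP\big(a\xi_1+\|u\|Z\le\epsilon\sqrt s\,\beta(\theta)\big)\le\Risk_\epsilon(\theta)\le\PP\big(a\xi_1+\|u\|Z\le\epsilon\sqrt s\,(\beta(\theta)+\|u\|)\big).
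\]
As $a\to1$, the distribution function of $a\xi_1+\|u\|Z$ converges uniformly to $F$.
\end{lemma}

\begin{proof}
The test margin $y\ip{\theta}{x}$ has the law of $a\xi_1+\|u\|Z$, and the adversary lowers it by $\max_{\delta\in\mathcal U(\epsilon)}\ip{\theta}{\delta}$. The perturbation equal to $\epsilon\sgn(\theta_j)$ on $S^c$ and to zero on $S$ is consistent, which gives the lower bound. Every consistent $\delta$ satisfies
\[
\ip{\theta}{\delta}=\ip{u}{\delta}\le\epsilon\|u\|_1\le\epsilon\sqrt s\,(\beta(\theta)+\|u\|),
\]
which gives the upper bound. Finally, convergence in law to a continuous distribution function is uniform.
\end{proof}

\section{Gaussian comparison and auxiliary estimates}\label{app:tools}

The statements of this section hold conditionally on $\ts$. By symmetry, the probabilities of their high-probability events do not depend on its value. We repeatedly use that \eqref{eq:F} implies $F(t)\le Ct^\alpha$ for all $t>0$ and $F(t)\ge ct^\alpha$ for $0<t\le1$.

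\subsection{The relevant scales}

Let $c_0=2c_F/((\alpha+1)(\alpha+2))$, and let $k\in(0,d)$ be the unique solution of $c_0k(k/n)^{2/\alpha}=2s\log(d/k)$. Put
\[
\tau=(k/n)^{1/\alpha},\qquad L=\log(d/k),\qquad W=\sqrt{2sL}=\tau\sqrt{c_0k}.
\]
About $k$ samples lie within distance $\tau$ of the boundary.

\begin{lemma}\label{lem:scales}
Under \eqref{eq:regime}, we have $L\asymp\log(n^\star/n)\to\infty$, $\tau\to0$, $k\tau^2/s\to\infty$ and $\tau^2\log|\Theta|=o(W^2)$. Moreover, $k/n\asymp(s\log(n^\star/n)/n)^{\alpha/(2+\alpha)}$.
\end{lemma}

\begin{proof}
The equation for $k$ is equivalent to
\[
(1+2/\alpha)L+\log(2L/c_0)=(2/\alpha)\log(n^\star/n),
\]
which gives the first claim. It is also equivalent to $c_0\tau^{2+\alpha}=2sL/n$, which gives the last one. If $\tau$ were bounded away from zero along a subsequence, then eventually $k\ge s$ and $c_0\tau^{2+\alpha}\le2s\log(d/s)/n\to0$, a contradiction. Next, $k\tau^2/s=2L/c_0\to\infty$. Finally,
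\[
\log|\Theta|\le s\log(2ed/s)=s\big(\log(2e)+L+\log(2L/c_0)+2\log(1/\tau)\big)=o(sL/\tau^2).\qedhere
\]
\end{proof}

\subsection{Convex Gaussian Minimax Theorem}

We can write the vector of margins as $v(\theta)=a\xi+Gu$, where $\xi=(\xi_i)_{i\le n}$ and $G\in\R^{n\times d}$ is an independent standard Gaussian matrix. Let $g\in\R^d$ and $h\in\R^n$ be further independent standard Gaussian vectors. For a compact set $\mathcal A\subset\R^d\times\R^n$ and the probability simplex $\Sigma\subset\R^n$, put
\[
\Phi=\min_{(u,b)\in\mathcal A}\max_{q\in\Sigma}\ \ip{q}{b-Gu},\qquad
\phi=\min_{(u,b)\in\mathcal A}\max_{q\in\Sigma}\ \ip{q}{b+\|u\|h}-\|q\|\ip{g}{u}.
\]
The Gaussian minimax theorem and its convex version \cite{Gordon,TOH} state that
\begin{equation}\label{eq:cgmt}
\PP(\Phi\le0)\le2\PP(\phi\le0),\qquad\text{and, for convex $\mathcal A$,}\qquad\PP(\Phi\ge0)\le2\PP(\phi\ge0).
\end{equation}
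Here the variable $b$ does not multiply $G$. This version follows from the usual one by applying it to the variable $(u,tb)$ and letting $t\to0$; see also \cite{MM}.

For $m\in\R$ and $E\subset\{1,\dots,n\}$, define the \emph{margin deficit}
\[
D_E(\theta,m)=\Big(\sum_{i\notin E}(m+\|u\|h_i-a\xi_i)_+^2\Big)^{1/2},\qquad D=D_\emptyset.
\]

\begin{lemma}\label{lem:gordon}
(a) Let $\mathcal T\subset\R^d\times\R$ be deterministic and compact, and let $j\ge0$. The probability that some $(\theta,m)\in\mathcal T$ has $v_i(\theta)\ge m$ for all but at most $j$ indices is at most
\[
2\,\PP\big(D_E(\theta,m)\le\ip{g}{u}_+\text{ for some }(\theta,m)\in\mathcal T\text{ and }|E|\le j\big).
\]
(b) Let $\mathcal C\subset\R^d$ be deterministic, compact and convex. The probability that no $\theta\in\mathcal C$ has $\min_iv_i(\theta)\ge m$ is at most $2\,\PP\big(D(\theta,m)\ge\ip{g}{u}\text{ for all }\theta\in\mathcal C\big)$.
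\end{lemma}

\begin{proof}
Condition on $\xi$. For (a), let $\mathcal A$ consist of the pairs $(u,b)$ with $b=m\mathbf 1-a\xi-e$, where $(\theta,m)\in\mathcal T$ and $e\in[0,A]^n$ has at most $j$ nonzero entries. As $A\to\infty$, the events $\{\Phi\le0\}$ increase to the event in question. Suppose that $\phi\le0$, and let $w=(b+\|u\|h)_+$ at a minimizer. If $w\ne0$, the choice $q=w/\|w\|_1$ gives $\|w\|\le\ip{g}{u}$. Hence in all cases $D_E\le\|w\|\le\ip{g}{u}_+$, where $E$ is the support of $e$. Now apply \eqref{eq:cgmt}.

For (b), take $b=m\mathbf 1-a\xi$ with $\theta\in\mathcal C$, so that $\mathcal A$ is convex. Infeasibility implies $\Phi\ge0$. If $D(\theta,m)<\ip{g}{u}$ for some $\theta$, then by Cauchy--Schwarz $\phi\le\max_{q\in\Sigma}\|q\|(D(\theta,m)-\ip{g}{u})<0$.
\end{proof}

\subsection{The two sides of the auxiliary constraint}

Let $\psi(\mu,\sigma)=\big(\E(\mu+\sigma Z)_+^{2+\alpha}\big)^{1/2}$. This function is Lipschitz on bounded sets, being the power $1+\alpha/2$ of the $L^{2+\alpha}$-norm of $(\mu+\sigma Z)_+$. It is nondecreasing in $\sigma\ge0$, because $\psi^2$ is convex and even in $\sigma$.

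\begin{lemma}\label{lem:deficit}
For all $C\ge1$ and $\zeta>0$ there is $\eta>0$ such that, w.h.p.,
\[
\big|D_E(\theta,\tau\mu)/W-a^{-\alpha/2}\psi(\mu,\|u\|/\tau)\big|\le\zeta
\]
simultaneously for all $a\in[1/C,C]$, $\mu\in[0,C]$, $\|u\|\le C\tau$ and $|E|\le\eta k$.
\end{lemma}

\begin{proof}
Put $\sigma=\|u\|/\tau$ and $Y_i=(\mu+\sigma h_i-a\xi_i/\tau)_+$, so that $D/W=\|Y\|/\sqrt{c_0k}$. On the given parameter range, $Y_i$ is bounded by
\[
H_i=C^2(1+|h_i|)\,\mathbf 1\{\xi_i\le C^2\tau(1+|h_i|)\}
\]
and is $H_i$-Lipschitz in each of $a,\mu,\sigma$. Every positive moment of $H_i$ is $O(\tau^\alpha)=O(k/n)$. Since $k\to\infty$, Chebyshev's inequality gives a constant $C'$ such that w.h.p.\ $\sum_iH_i^2\le C'k$ and $\sum_iH_i^4\le C'k$.

For $x\ge0$,
\[
\tau^{-\alpha}\,\E(x-a\xi_1/\tau)_+^2=\int_0^x2(x-r)\,\tau^{-\alpha}F(\tau r/a)\,dr\longrightarrow c_0a^{-\alpha}x^{2+\alpha},
\]
and the left side is $O(x^{2+\alpha})$ uniformly in $\tau$. By dominated convergence, $\E\|Y\|^2/(c_0k)\to a^{-\alpha}\psi(\mu,\sigma)^2$. The variance of $\|Y\|^2/k$ is $O(1/k)$, so $D/W$ converges in probability for fixed parameters. The bound on $\sum_iH_i^2$ makes $D/W$ Lipschitz with a fixed constant, so a finite net gives uniform convergence. Finally,
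\[
\sum_{i\in E}Y_i^2\le\Big(|E|\sum_iH_i^4\Big)^{1/2}\le\sqrt{\eta C'}\,k,
\]
so removing $E$ changes $D/W$ by at most $\zeta/2$ when $\eta$ is small.
\end{proof}

\begin{lemma}\label{lem:g}
(a) W.h.p., uniformly over $\theta\in\R^d$,
\[
\ip{g}{u}\le W\big(\|\theta_{S^c}\|_1/\sqrt s+o(1)\,\|u\|/\tau\big).
\]
(b) Let $M=\lfloor k/s\rfloor$. There are orthonormal vectors $\vt_1,\dots,\vt_M$, which are functions of $g$ and are each uniformly distributed on $\Theta$, such that w.h.p.\ $\min_l\ip{g}{\vt_l}\ge(1-o(1))W$. Moreover, $M^{-1/2}=o(\tau)$.
\end{lemma}

\begin{proof}
(a) We have
\[
\ip{g}{u}\le\sqrt{2L}\,\|\theta_{S^c}\|_1+\big(\|g_S\|+\|(|g|-\sqrt{2L})_+\|\big)\|u\|.
\]
The bound $\PP(|Z|>t)\le e^{-t^2/2}$ gives $\E(|Z|-t)_+^2\le2t^{-2}e^{-t^2/2}$. The two norms in the bracket therefore have second moments at most $s$ and $k/L$. Both are $o(k)$ and $\sqrt k\asymp W/\tau$, so Markov's inequality proves the claim.

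(b) Sort the coordinates by decreasing $|g_j|$. Let $\vt_l\in\Theta$ be supported on the ranks $(l-1)s+1,\dots,ls$ and carry the signs of $g$. These vectors are orthonormal, and each is uniform on $\Theta$ by symmetry. For fixed $\zeta\in(0,1)$, the number of $j$ with $|g_j|\ge(1-\zeta)\sqrt{2L}$ is binomial with mean $de^{-((1-\zeta)^2+o(1))L}\gg k$. It thus exceeds $k$ w.h.p., and then $\ip{g}{\vt_l}\ge(1-\zeta)W$ for all $l$. The last claim follows from Lemma~\ref{lem:scales}.
\end{proof}

\subsection{Localization}

\begin{lemma}\label{lem:local}
(a) There is $\eta_0>0$, and for each $B>0$ a constant $C_B\ge1$, such that the following holds w.h.p. If $\|\theta\|\le1$, $\|\theta_{S^c}\|_1\le B\sqrt s$, $m\ge0$, and $v_i(\theta)\ge m$ for all but at most $\eta_0k$ indices, then
\[
\max(m,\|u\|,-a)\le C_B\tau.
\]
In particular, $a=1-O(\tau^2)$ if $\|\theta\|=1$.

(b) Assume $n\ge d\to\infty$ instead of \eqref{eq:regime}. There is a constant $C$ such that w.h.p.\ every unit vector with nonnegative margins has $\max(\|u\|,-a)\le C(d/n)^{1/\alpha}$.
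\end{lemma}

\begin{proof}
(a) It suffices to treat $m\le1$, since excluding $m=1$ also excludes larger margins. Put $r=\max(m,\|u\|,-a)\le1$, and fix $t_0\in(0,1/2]$ with $F(t_0)<1$. The inequality $m+\|u\|h_i-a\xi_i\ge t_0r$ holds in each of the following cases:
\begin{itemize}
\item $r=-a$, $\xi_i\ge t_0$ and $h_i\ge0$;
\item $r=\max(m,\|u\|)$, $\xi_i\le r/2$ and $h_i\ge1$.
\end{itemize}
W.h.p., for every $r\in[\tau,1]$, each of these two conditions on $(\xi_i,h_i)$ is met by at least $cnr^\alpha$ indices. This follows from monotonicity and Chernoff bounds at the points $r=2^j\tau$, whose failure probabilities sum to at most $2\sum_{j\ge0}\exp(-c'2^{j\alpha}k)\to0$.

Take $\eta_0=c/2$. For $r\ge\tau$ and $|E|\le\eta_0k$, we obtain
\[
D_E(\theta,m)\ge t_0r\sqrt{cnr^\alpha/2}=c''W(r/\tau)^{1+\alpha/2}.
\]
On the other hand, $\ip{g}{u}_+\le W(B+r/\tau)$ by Lemma~\ref{lem:g}(a). If $C_B$ is large, the first bound exceeds the second whenever $r\ge C_B\tau$. Now apply Lemma~\ref{lem:gordon}(a) to the compact set of pairs with $\|\theta\|\le1$, $\|\theta_{S^c}\|_1\le B\sqrt s$, $m\in[0,1]$ and $r\ge C_B\tau$.

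(b) Repeat the count with $m=0$, with $d$ in place of $k$, and with $(d/n)^{1/\alpha}$ in place of $\tau$. It gives $D(\theta,0)\ge t_0r\sqrt{cnr^\alpha}$, whereas $\ip{g}{u}_+\le2\sqrt d\,r$ w.h.p. Lemma~\ref{lem:gordon}(a) again concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The exchange argument}

We prove a stable version of the lower bound, which we also need for Theorem~\ref{thm:loss}. For $\eta\in(0,1/2]$, let
\[
V=\inf\{\Omega(\theta'):v_i(\theta')\ge1+\eta+\eta\xi_i/\tau\text{ for all }i\}\in[0,\infty].
\]
Call $\theta\ne0$ \emph{$\eta$-optimal} if $\Omega(\theta)<\infty$, $\Omega(\theta)\le V$, and $v_i(\theta)\ge1-\eta$ for all but at most $\eta k$ indices. Every solution of \eqref{eq:mm} is $\eta$-optimal.\footnote{Since $\Omega$ is Borel, infima such as $V$ are universally measurable. The events below are comparisons between such infima.}

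\begin{proposition}\label{prop:exchange}
For every $\kappa\in(0,\bs)$ there is $\eta\in(0,\eta_0]$ such that, for every sequence of convex biases, w.h.p.\ every $\eta$-optimal $\theta$ has $\beta(\theta)>\bs-\kappa$.
\end{proposition}

\begin{proof}
Since $(\bs-\kappa)\alpha/2<1$, we can fix $t\in(0,1/4)$ with
\begin{equation}\label{eq:gain}
\Gamma:=t-(\bs-\kappa)\big((1-t)^{-\alpha/2}-1\big)>0.
\end{equation}
Let $C_0=3C_B+1$, with $C_B$ from Lemma~\ref{lem:local} for $B=\bs$. Let $\zeta\in(0,1/2)$ be a small constant, chosen at the end. Choose $\eta\le\min(\zeta,\eta_0)$ so that Lemma~\ref{lem:deficit} holds with $C=2C_0$ and this $\zeta$. Below, the constants in $O(\zeta)$ depend only on $F$, and $n$ is sufficiently large.

Call $\theta$ a \emph{witness} if it is $\eta$-optimal and $\beta(\theta)\le\bs-\kappa$. Suppose for a contradiction that, along a subsequence, a witness exists with probability bounded away from zero.

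\paragraph{Step 1: Reduction to finitely many types.}
Work on the event of Lemma~\ref{lem:local}(a), and let $\theta$ be a witness. Applying that lemma to $\theta/\|\theta\|$ with $m=(1-\eta)/\|\theta\|$ gives $a=(1-o(1))\|\theta\|$ and
\[
\mu_0:=\frac1{\tau a}\le3C_B,\qquad\sigma_0:=\frac{\|u\|}{\tau a}\le3C_B.
\]
The \emph{type} of $\theta$ is the pair $(\mu,\sigma)$ of positive integer multiples of $\zeta$ with $\mu_0\in[\mu-\zeta,\mu)$ and $\sigma_0\in[\sigma-\zeta,\sigma)$. Since $\mu,\sigma\le C_0$, the number of types does not depend on $n$. The vector $w=u/a$ satisfies
\begin{gather}
w\perp\ts,\qquad\tau(\sigma-\zeta)\le\|w\|\le\tau\sigma,\qquad\|w_{S^c}\|_1\le(\bs-\kappa+\zeta)\sqrt s,\label{eq:w1}\\
v_i(\ts+w)\ge\tau(1-\eta)(\mu-\zeta)\quad\text{for all but at most $\eta k$ indices.}\label{eq:w2}
\end{gather}
Moreover, $(\ts+w)/(\tau\mu)=(\mu_0/\mu)\theta$ with $0<\mu_0/\mu<1$, so
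\begin{equation}\label{eq:w3}
\Omega\big((\ts+w)/(\tau\mu)\big)<\Omega(\theta)\le V.
\end{equation}

Write $\PP_\vt$ for the law given $\ts=\vt$. By the pigeonhole principle and averaging over $\ts$, along a further subsequence there are a fixed type $(\mu,\sigma)$, a constant $p>0$ and sets $\Theta'\subset\Theta$ with $|\Theta'|\ge p|\Theta|$ such that
\[
\PP_\vt\big(\text{some $w$ satisfies \eqref{eq:w1}--\eqref{eq:w3}}\big)\ge p\qquad\text{for all }\vt\in\Theta'.
\]
We abbreviate $\psi=\psi(\mu,\sigma)$.

\paragraph{Step 2: One convex set for all ground truths.}
For $\vt\in\Theta'$, choose a quantile $\rho_\vt\in[0,\infty]$ with $\PP_\vt(V>\rho_\vt)\le p/2\le\PP_\vt(V\ge\rho_\vt)$. Let $\vt_0\in\Theta'$ maximize $\rho_\vt$, and put $\rho=\rho_{\vt_0}$. Thus
\begin{equation}\label{eq:quantile}
\PP_{\vt_0}(V\ge\rho)\ge p/2.
\end{equation}
The set $K=\{\theta:\Omega(\theta/(\tau\mu))<\rho\}$ is deterministic and convex. Let $U_\vt$ be the deterministic set of all $w$ that satisfy $\vt+w\in K$ and \eqref{eq:w1} with $\ts=\vt$. For each $\vt\in\Theta'$, we have $\PP_\vt(V>\rho)\le p/2$. Hence, with $\PP_\vt$-probability at least $p/2$, some $w\in U_\vt$ satisfies \eqref{eq:w2}.

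\paragraph{Step 3: Each $U_\vt$ has large Gaussian width.}
Apply Lemma~\ref{lem:gordon}(a) to the closure of $\vt+U_\vt$, with the margin from \eqref{eq:w2}. Combine it with Lemmas~\ref{lem:deficit} and~\ref{lem:g}(a). With probability at least $p/4-o(1)$, some $w$ in the closure of $U_\vt$ satisfies
\[
W(\psi-O(\zeta))\le\ip{g}{w}_+\le W(\bs-\kappa+O(\zeta)).
\]
The first consequence is the deterministic inequality
\begin{equation}\label{eq:psi}
\psi\le\bs-\kappa+O(\zeta).
\end{equation}
Next, the function $g\mapsto\sup_{w\in U_\vt}\ip{g}{w}$ is $C_0\tau$-Lipschitz and has nonnegative mean. Since $\tau/W\to0$, Gaussian concentration shows that its mean is at least $W(\psi-O(\zeta))$, uniformly in $\vt\in\Theta'$. By monotone convergence, a finite subset $U'_\vt\subset U_\vt$ achieves this mean up to $\zeta W$.

We now use a single vector $g$ for all ground truths. Let $w_\vt$ maximize $\ip{g}{\cdot}$ over $U'_\vt$. By concentration and a union bound,
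\begin{equation}\label{eq:allw}
\ip{g}{w_\vt}\ge W(\psi-O(\zeta))\qquad\text{for all }\vt\in\Theta',
\end{equation}
except with probability $|\Theta|\exp(-\zeta^2W^2/(2C_0^2\tau^2))$. This tends to zero by Lemma~\ref{lem:scales}.

\paragraph{Step 4: Averaging over wrong ground truths.}
The polytope $P=\mathrm{conv}\{\vt+w:\vt\in\Theta',\,w\in U'_\vt\}$ is contained in $K$. Define the deterministic compact convex set
\[
Q=\{e:(1-t)\vt_0+e\in P,\ \|e\|\le\tau(\sigma+\zeta)\}.
\]
Take $\vt_1,\dots,\vt_M$ from Lemma~\ref{lem:g}(b), and let $J=\{1\le l\le M:\vt_l\in\Theta'\}$. Since $\E|J|\ge pM$, we have $|J|\ge pM/2$ with probability at least $p/2$. On this event, put
\[
e=(1-t)w_{\vt_0}+\frac t{|J|}\sum_{l\in J}(\vt_l+w_{\vt_l}).
\]
Then $(1-t)\vt_0+e\in P$. By orthonormality, $\|e\|\le\tau\sigma+|J|^{-1/2}\le\tau(\sigma+\zeta)$, so $e\in Q$. By \eqref{eq:allw} and Lemma~\ref{lem:g}(b), it follows that
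\begin{equation}\label{eq:Q}
\max_{e\in Q}\ip{g}{e}\ge W(\psi+t-O(\zeta))
\end{equation}
with probability at least $p/2-o(1)$. The left side is $O(\tau)$-Lipschitz in $g$. By concentration, \eqref{eq:Q} therefore holds w.h.p.\ after enlarging the constant in $O(\zeta)$.

\paragraph{Step 5: The exchange increases the margin.}
Condition on $\ts=\vt_0$, and put $\mathcal C=(1-t-\eta\mu)\vt_0+Q$ and $m=\tau\mu(1+\eta)$. Consider the point $\theta\in\mathcal C$ given by a maximizer $e$ in \eqref{eq:Q}. It has $a=1-t+O(\zeta)$ and $\|u\|\le\tau(\sigma+\zeta)$. Since $|\ip{g}{e-u}|\le\|e\|\,|\ip{g}{\vt_0}|$, w.h.p.
\[
\ip{g}{u}\ge W(\psi+t-O(\zeta)).
\]
Lemma~\ref{lem:deficit} and the monotonicity of $\psi(\cdot,\cdot)$ in its second argument give, w.h.p.,
\[
D(\theta,m)\le W\big((1-t)^{-\alpha/2}\psi+O(\zeta)\big).
\]
By \eqref{eq:gain} and \eqref{eq:psi}, we get $\ip{g}{u}-D(\theta,m)\ge W(\Gamma-O(\zeta))$. This is positive if $\zeta$ is small enough in terms of $\kappa$ and $F$.

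By Lemma~\ref{lem:gordon}(b), with $\PP_{\vt_0}$-probability tending to one, some $\theta\in\mathcal C$ has all margins at least $m$. Then $\theta+\eta\mu\vt_0\in P\subset K$. Hence $\theta'=(\theta+\eta\mu\vt_0)/(\tau\mu)$ satisfies
\[
\Omega(\theta')<\rho\qquad\text{and}\qquad v_i(\theta')\ge1+\eta+\eta\xi_i/\tau\quad\text{for all }i.
\]
Thus $\PP_{\vt_0}(V<\rho)\to1$, which contradicts \eqref{eq:quantile}.
\end{proof}

\subsection{Proof of part (a)}

Part (a) is a special case of the following statement.

\begin{corollary}\label{cor:stable}
For every $\kappa>0$ there is $\eta>0$ such that, for every sequence of convex biases, w.h.p.\ every $\eta$-optimal vector satisfies \eqref{eq:barrier}.
\end{corollary}

\begin{proof}
The function $x\mapsto F(e^x)$ is uniformly continuous. Hence there is $0<\kappa'<\min(\kappa,\bs)$ with $F((\bs-\kappa')x)\ge F(\bs x)-\kappa/2$ for all $x\ge0$. Take $\eta$ from Proposition~\ref{prop:exchange} for $\kappa'$. Choose $x_0>0$ with $F(\bs x_0)\le\kappa$, and then $B$ with $\PP(\xi_1+|Z|\le Bx_0)\ge1-\kappa$.

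Normalize an $\eta$-optimal vector to unit length. W.h.p.\ all such vectors have $\beta\ge\bs-\kappa'$. If $\beta\le B$, then $a=1-o(1)$ by Lemma~\ref{lem:local}(a). Lemma~\ref{lem:risk} then gives $\Risk_\epsilon\ge F((\bs-\kappa')\epsilon\sqrt s)-o(1)$ uniformly in $\epsilon$, which suffices. If $\beta>B$, Lemma~\ref{lem:risk} gives $\Risk_\epsilon\ge1-\kappa$ for $\epsilon\sqrt s\ge x_0$. For $\epsilon\sqrt s<x_0$, the claimed lower bound is nonpositive.
\end{proof}

\subsection{Proof of part (b)}

Let $B=1+\bs$, and rescale $\hth$ so that $\|\hth\|_1=B\sqrt s$. It then maximizes the minimum margin over $\mathcal C=\{\theta:\|\theta\|_1\le B\sqrt s\}$.

\paragraph{Step 1: The margin is large.}
Fix any $\mu>0$ with $\psi(\mu,0)<\bs$. The point $\ts+(\bs/M)\sum_{l=1}^M\vt_l$ lies in $\mathcal C$. By Lemma~\ref{lem:g}(b), w.h.p.\ it has $a=1+o(1)$, $\|u\|=o(\tau)$ and $\ip{g}{u}\ge(\bs-o(1))W$. By Lemma~\ref{lem:deficit}, its deficit at margin $\tau\mu$ is $(\psi(\mu,0)+o(1))W$. Lemma~\ref{lem:gordon}(b) therefore shows that w.h.p.\ $\min_iv_i(\hth)\ge\tau\mu$.

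\paragraph{Step 2: The norm is large.}
Fix $\zeta\in(0,1)$ and $a_0\in(0,1)$ with $a_0^{\alpha/2}B<\bs$, and write $\bar a=\max(a,a_0)$. The function $a^{\alpha/2}(B-a)$ increases strictly on $[0,1]$ and equals $\bs$ at $a=1$. We can thus choose $\mu$ in Step~1 with
\[
\sup_{|a|\le1-\zeta}\bar a^{\alpha/2}(B-|a|)<\psi(\mu,0)<\bs.
\]
Consider the vectors $\theta\in\mathcal C$ with $\|\theta\|\le1-\zeta$ and $\|u\|\le C_B\tau$. The deficit is nonincreasing in $a$, and $\|\theta_{S^c}\|_1\le(B-|a|)\sqrt s$. By Lemmas~\ref{lem:deficit} and~\ref{lem:g}(a), w.h.p.\ all these vectors satisfy
\[
D(\theta,\tau\mu)/W\ge\bar a^{-\alpha/2}\psi(\mu,0)-o(1)>B-|a|+o(1)\ge\ip{g}{u}_+/W.
\]
By Lemma~\ref{lem:gordon}(a), w.h.p.\ none of them has minimum margin at least $\tau\mu$. Lemma~\ref{lem:local}(a) excludes the remaining vectors of $\mathcal C$ with $\|\theta\|\le1-\zeta$. Hence $\|\hth\|\ge1-o(1)$ w.h.p.

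\paragraph{Step 3: Conclusion.}
Now $\beta(\hth)\le2B$, so Lemma~\ref{lem:local}(a) gives $a=(1-o(1))\|\hth\|$. Therefore
\[
\beta(\hth)\le\frac{B-a}{\|\hth\|}\le\bs+o(1).
\]
The bound on the risk follows from Lemma~\ref{lem:risk} and the uniform continuity of $x\mapsto F(e^x)$. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}

For fixed $s$ we have $n^\star\asymp d^{1+\alpha/2}$. Suppose that $n_\Omega=o(n^\star)$ along some sequence of dimensions and biases. Then $n=\max(n_\Omega,d)$ satisfies \eqref{eq:regime}, and Theorem~\ref{thm:main}(a) contradicts the definition of $n_\Omega$.

Conversely, let $n\ge An^\star$ for a constant $A$. By Lemma~\ref{lem:local}(b), w.h.p.\ every separating unit vector has $a=1-o(1)$ and
\[
\beta(\theta)\le\sqrt{d/s}\,\|u\|\le C(n^\star/n)^{1/\alpha}\le CA^{-1/\alpha}.
\]
By Lemma~\ref{lem:risk}, its robust risk is below $r$ if $A$ is large. This applies to the solution of \eqref{eq:mm} for any norm, which exists because all $\xi_i$ are positive. \qed

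\section{Proofs for Section~\ref{sec:log}}\label{app:log}

\subsection{Proof of Theorem~\ref{thm:loss}(a)}

Take $\eta$ from Corollary~\ref{cor:stable} and $\Omega=\Omega_{N,\Delta}$ from \eqref{eq:OND}. By Lemma~\ref{lem:scales}, $T_0:=\log(k/(n\Lambda))\to\infty$. Since
\[
\E e^{-\xi_1/\tau}=\int_0^\infty e^{-x}F(\tau x)\,dx=O(k/n),
\]
Markov's inequality gives $\sum_ie^{-\xi_i/\tau}\le ke^{\eta T_0}$ w.h.p. We work on this event.

Let $\hth=\hth_\lambda$ satisfy $\Loss(\hth)\le\Lambda$, and define $T\ge T_0$ by $n\Loss(\hth)=ke^{-T}$. It suffices to show that $\theta=\hth/(T+\|\hth\|_\Delta)$ is $\eta$-optimal. Note that $\theta\neq0$ and $\Omega(\theta)=N(\hth)/T<\infty$.

If $v_i(\theta)<1-\eta$, then $v_i(\hth)-\|\hth\|_\Delta<(1-\eta)T$. Sample $i$ then contributes at least $\frac12e^{-(1-\eta)T}$ to $n\Loss(\hth)$. There are thus at most $2ke^{-\eta T}\le\eta k$ such samples.

Next, let $\theta'$ be feasible in the definition of $V$, with $\Omega(\theta')<\infty$. Put $\tilde\theta=T\theta'/(1-\|\theta'\|_\Delta)$. Since $v_i(\theta')\ge1$,
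\[
v_i(\tilde\theta)-\|\tilde\theta\|_\Delta=T\,\frac{v_i(\theta')-\|\theta'\|_\Delta}{1-\|\theta'\|_\Delta}\ge Tv_i(\theta')\ge T(1+\eta+\eta\xi_i/\tau).
\]
Using $\ell(x)\le e^{-x}$ and $\eta T\ge1$, we get
\[
n\Loss(\tilde\theta)\le e^{-(1+\eta)T}\sum_ie^{-\xi_i/\tau}\le ke^{-T}=n\Loss(\hth).
\]
Optimality in \eqref{eq:path} forces $N(\tilde\theta)\ge N(\hth)$, that is, $\Omega(\theta')\ge\Omega(\theta)$. Hence $\Omega(\theta)\le V$. \qed

\subsection{Proof of Theorem~\ref{thm:loss}(b)}

If $q\in\R^n$ is a function of $\xi$, a Gaussian union bound gives, with probability at least $1-1/d$,
\begin{equation}\label{eq:linf}
\Big\|\sum_iq_iy_iz_i\Big\|_\infty\le2\|q\|\sqrt{\log d}.
\end{equation}
Put $r=\Lambda^{1/\alpha}$. The assumptions give $r\to0$, $n\Lambda\to\infty$ and $s\log d\ll n\Lambda r^2$.

\paragraph{Step 1: Spurious mass.}
Define $a_1>0$ by $\Loss(a_1\ts)=\Lambda$, so that $\|\hth\|_1\le a_1\sqrt s$. For a large constant $A$, we have $\E e^{-A\xi_1/r}\le\Lambda/2$. By Chebyshev's inequality, $a_1\le A/r$ w.h.p.

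Let $q_i=-\ell'(a_1\xi_i)$. Since $0\le-\ell'\le\min(1,\ell)$, we have $\|q\|^2\le n\Lambda$. By \eqref{eq:F}, w.h.p.\ at least $cn\Lambda$ samples have $\xi_i\in[r,2r]$, and each of them has $q_i\ge(1+e^{2A})^{-1}$. Thus $\ip{q}{\xi}\ge c'n\Lambda r$.

Convexity of $\ell$ and $\Loss(\hth)\le\Loss(a_1\ts)$ imply $\sum_iq_i(v_i(\hth)-a_1\xi_i)\ge0$. With \eqref{eq:linf}, this gives
\[
(a_1-a)\ip{q}{\xi}\le2\|q\|\sqrt{\log d}\;a_1\sqrt s,\qquad\text{so}\qquad1-\frac a{a_1}=O\Big(\sqrt{\frac{s\log d}{n\Lambda r^2}}\Big)=o(1).
\]
As $\|\hth_{S^c}\|_1\le(a_1-a)\sqrt s$, we conclude that $\beta(\hth)\le(a_1-a)/a\to0$.

\paragraph{Step 2: Risk.}
For independent uniform signs $\varepsilon_i$,
\[
\E\Big\|\frac1n\sum_i\varepsilon_iy_ix_i\Big\|_\infty\le\sqrt{\E\xi_1^2/n}+\sqrt{2\log(2d)/n}.
\]
By symmetrization and the contraction inequality, the expected supremum of $|\Loss-\E\Loss|$ over $\{\|\theta\|_1\le A\sqrt s/r\}$ is $O(\sqrt{s\log d/n}/r)=o(1)$. The population logistic loss of $\hth$ therefore tends to zero in probability, and so does $\Risk_0(\hth)$.

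On unit vectors, $\Risk_0=\PP(a\xi_1+\sqrt{1-a^2}Z\le0)$ is continuous in $a\in[-1,1]$ and vanishes only at $a=1$. Hence $\ip{\hth}{\ts}/\|\hth\|\to1$, and Lemma~\ref{lem:risk} gives $\Risk_\epsilon(\hth)\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:escape}}

The vector $\ts$ is feasible in \eqref{eq:avg}, with value $\bar\xi=n^{-1}\sum_i\xi_i\to\E\xi_1>0$. Optimality and \eqref{eq:linf} with $q_i=1/n$ give, w.h.p.,
\[
\bar\xi\le a\bar\xi+2\sqrt{s\log d/n}.
\]
Thus $a\ge1-o(1)$ and $\beta(\hth)\le(1-a)/a\to0$.

A sparsest interpolator has at most $s$ nonzero entries, because a multiple of $\ts$ interpolates. Hence $\beta(\hth)\le\|u\|/\|\hth\|\le1$, and Lemma~\ref{lem:local}(a) with $B=1$ gives $\beta(\hth)=O(\tau)$.

In both cases, Lemma~\ref{lem:local}(a) shows that $a/\|\hth\|\to1$, and Lemma~\ref{lem:risk} gives $\Risk_\epsilon(\hth)\to0$. \qed

\end{document}
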